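\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mbf}{\mathbf}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\dO}[1]{\dist(#1;\mathbb O)}
\def\R{\mathbb R}\def\Ex{\mathbb E}\def\eps{\varepsilon}
\def\A{\mbf A}\def\B{\mbf B}\def\D{\mbf D}\def\E{\mbf E}\def\F{\mbf F}
\def\G{\mbf G}\def\I{\mbf I}\def\J{\mbf J}\def\M{\mbf M}\def\Q{\mbf Q}
\def\T{\mbf T}\def\U{\mbf U}\def\V{\mbf V}\def\W{\mbf W}\def\X{\mbf X}
\def\Y{\mbf Y}\def\Z{\mbf Z}\def\Om{\mbf\Omega}
\def\Xt{\widetilde{\mbf X}}\def\Xh{\widehat{\mbf X}}
\def\va{\mbf a}\def\vb{\mbf b}\def\vg{\mbf g}\def\vu{\mbf u}\def\vy{\mbf y}\def\vz{\mbf z}

\title{Sparse Principal Component Analysis via Sketches of Optimal Size}
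\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized sparse principal component analysis (SPCA) compresses a data matrix with $p$ variables to a sketch with $l$ rows, and computes $k$ sparse components from the sketch. We ask how much this costs in the lasso or elastic net objective. For the usual sketch, a randomized range finder with $q$ power iterations, we show that the worst-case approximation ratio has order
\[
\frac{kp}{l}\,\max\Big\{\frac{l}{kp},\frac1l\Big\}^{1/(2q+2)}.
\]
Thus a bounded ratio requires $\Omega(p)$ rows, and power iterations make the worst case worse. Appending a Gaussian sketch of the discarded residual repairs the method without another pass over the data. With $O(\eps^{-1}\sqrt{kp\log(1/\eps)})$ rows, the objective is then preserved to relative error $\eps$, for all tuning parameters at once. We prove that the order $\sqrt{kp}$ is optimal, even among sketches that depend arbitrarily on the data.
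\end{abstract}

\section{Introduction}

Sparse principal components summarize data using few variables, which makes them easier to read than ordinary principal components. Zou, Hastie and Tibshirani~\cite{zht} obtain them by fitting $\X\approx\X\B\A^\top$, with $\A$ orthonormal and a lasso or elastic net penalty on $\B$. Erichson et al.~\cite{erichson} made this formulation practical for large data in two steps. They eliminate $\A$ by variable projection, and they replace $\X$ by the sketch $\Q^\top\X$ from a randomized range finder. They suggest a sketch size a little above the number of components, and two or more power iterations. This advice comes from low-rank approximation, where it is well founded~\cite{hmt,epperly}. However, the sketch is used here to choose $\B$. How large must it be for that choice to be good on the original data?

Existing theory suggests that the answer should not depend on the number of variables. Cohen et al.~\cite{cohen} show that $\lceil k/\eps\rceil$ leading singular directions preserve the cost of every rank-$k$ \emph{orthogonal} projection, up to a fixed offset and a factor $1+\eps$. This covers versions of SPCA that optimize over such projections. Related guarantees are known for variance maximization~\cite{asteris,kundu}. But $\B\A^\top$ is not an orthogonal projection, and the lasso can make its norm as large as a multiple of $\sqrt p$.

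Other results do not settle the question either. Sketching bounds for lasso regression depend on restricted eigenvalues~\cite{pilanci} or deteriorate as the normalized penalty tends to zero~\cite{mai}. Sparse encoders with $O(k/\eps)$ variables nearly match the error of PCA~\cite{magdon}, but that guarantee does not control the penalty. The statistical analysis in~\cite{zhang} does not treat sketching. To our knowledge, the only earlier relative-error guarantee valid for all data and tuning parameters comes from subspace embeddings~\cite{sarlos}, which need at least $\operatorname{rank}\X$ rows.

\paragraph{Contributions of this work}
We find the order of the worst-case approximation ratio of randomized SPCA, jointly in $k$, $l$, $p$ and $q$. The ratio grows as the sketch gets closer to the truncated singular value decomposition (SVD). On the hard examples, the computed loadings leave a constant fraction of the variance unexplained, although the true minimizer explains nearly all of it. We then give an augmented sketch for which $O(\sqrt{kp})$ rows suffice at any fixed accuracy, and we show that no sketch improves this order. Table~\ref{tab} compares the methods at this critical size.

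\begin{table}[h]
\centering
\caption{Order of the worst-case approximation ratio for $l\asymp\sqrt{kp}$ and $p\gg k$.}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Truncated SVD & Range finder, $q=2$ & Range finder, $q=0$ & Augmented sketch\\
\midrule
$(kp)^{1/2}$ & $(kp)^{5/12}$ & $(kp)^{1/4}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:back} recalls SPCA and the range finder, and Section~\ref{sec:form} formulates the sketching problem. Section~\ref{sec:alg} gives the algorithms and the three main theorems. Section~\ref{sec:ex} describes the examples behind the lower bounds, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\fn\cdot$, $\|\cdot\|_*$, $\|\cdot\|_1$ for the Frobenius, nuclear and entrywise $\ell_1$ norms. The $j$th column of $\B$ is $\vb_j$. The Frobenius distance from a square matrix $\Z$ to the orthogonal group is $\dO\Z$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. In particular, they do not depend on $q$.

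\section{Background}\label{sec:back}

\subsection{Sparse PCA and Its Value Function}

Let $\X\in\R^{n\times p}$. SPCA minimizes
\[
f_\X(\A,\B)=\tfrac12\fn{\X-\X\B\A^\top}^2+\psi(\B),\qquad \psi(\B)=\alpha\|\B\|_1+\beta\fn\B^2,
\]
over $\A,\B\in\R^{p\times k}$ with $\A^\top\A=\I$. This constraint on $\A$ is assumed throughout. A \emph{penalty} is any such $\psi$ with $\alpha,\beta\ge0$ not both zero, and a \emph{lasso penalty} has $\beta=0$. The minimum is attained, and we denote it by $f_\X^*$. Minimizing the loss over $\A$ is a Procrustes problem, and gives the value function of~\cite{erichson}:
\begin{equation}\label{eq:v}
v_\X(\B)=\min_\A\tfrac12\fn{\X-\X\B\A^\top}^2=\tfrac12\fn\X^2+\tfrac12\fn{\X\B}^2-\|\X^\top\X\B\|_*.
\end{equation}
We will often use the orthogonal decomposition
\begin{equation}\label{eq:split}
\fn{\X(\I-\B\A^\top)}^2=\fn{\X(\I-\A\A^\top)}^2+\fn{\X(\B-\A)}^2.
\end{equation}
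The first term on the right is at least the PCA error $\tau=\sum_{i>k}\sigma_i(\X)^2$. Hence $f_\X^*\ge\tau/2$.

\subsection{The Randomized Range Finder}

Let $k\le l\le p$, and let $\Om\in\R^{p\times l}$ be standard Gaussian. The range finder with $q\ge0$ power iterations~\cite{hmt} computes an orthonormal basis $\Q$ for the range of $(\X\X^\top)^q\X\Om$. By $q=\infty$ we mean that $\Q$ consists of $l$ leading left singular vectors, or all of them if there are fewer. The residual is $\E=\X-\Q\Q^\top\X$, and
\begin{equation}\label{eq:pyth}
\|\X\vu\|^2=\|\Q^\top\X\vu\|^2+\|\E\vu\|^2\qquad\text{for all }\vu\in\R^p.
\end{equation}

\section{Problem Formulation for Sketched SPCA}\label{sec:form}

Given a sketch $\Xt$ with $p$ columns, we minimize $f_{\Xt}$ and evaluate the result on $\X$. The \emph{approximation ratio} is the largest value of $f_\X(\A,\B)/f_\X^*$ over minimizers $(\A,\B)$ of $f_{\Xt}$.

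Since solvers may stop at other stationary points, we also want a uniform guarantee. The relevant loadings lie in
\[
\mathcal B=\{\B\in\R^{p\times k}:\ \|\vb_j\|_1\le\sqrt p\ \text{ for all }j\}.
\]
Indeed, at a stationary point $\B$ minimizes the convex function $f_\X(\A,\cdot)$. By~\eqref{eq:split}, comparing $\vb_j$ with $\va_j$ gives $\psi(\vb_j)\le\psi(\va_j)\le\alpha\sqrt p+\beta$. If $\|\vb_j\|_1>\sqrt p$, then also $\|\vb_j\|>1$, which contradicts this bound. Thus every stationary point has $\B\in\mathcal B$, for every data matrix or sketch and every penalty.

\begin{definition}[Value sketch]
A matrix $\Xt$ is an \emph{$\eps$-value sketch} of $\X$ if, for some $v_0\in\R$,
\[
|v_{\Xt}(\B)+v_0-v_\X(\B)|\le\eps\,v_\X(\B)\qquad\text{for all }\B\in\mathcal B.
\]
\end{definition}

We allow the offset $v_0$, as in~\cite{cohen}, because it does not affect the optimization.

\section{Sketching Algorithms for Sparse PCA}\label{sec:alg}

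\subsection{Sparse PCA via the Range Finder}

For finite $q$, set
\begin{equation}\label{eq:rho}
m=2q+2,\qquad \theta=\max\Big\{\frac l{kp},\frac1l\Big\}^{1/m},\qquad \rho_q=\frac{kp}l\,\theta,
\end{equation}
and let $\rho_\infty=kp/l$. Note that $1\le\sqrt{kp/l}\le\rho_0\le\rho_1\le\dots\le\rho_\infty$.

\begin{theorem}[Approximation ratio of randomized SPCA]\label{thm:range}
Let $\Xt=\Q^\top\X$ and $0\le q\le\infty$.
\begin{enumerate}
\item[(a)] Let $8k\le l\le p$ and let $\X$ be arbitrary. With probability at least $1-Ce^{-cl}$, for every penalty, every minimizer of $f_{\Xt}$ satisfies $f_\X(\A,\B)\le C\rho_qf_\X^*$.
\item[(b)] Let $k\le l\le cp$. There are a nonzero matrix $\X$ of rank at most $5l$ and a lasso penalty such that, with probability at least $0.9$, every minimizer of $f_{\Xt}$ satisfies
\[
v_\X(\B)\ge c\fn\X^2,\qquad\text{whereas}\qquad f_\X^*\le C\fn\X^2/\rho_q.
\]
In particular, $f_\X(\A,\B)\ge c\rho_qf_\X^*$. For $k=1$, the same holds at every stationary point of $f_{\Xt}$.
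\end{enumerate}
\end{theorem}

See Appendices~\ref{app:upper} and~\ref{app:range} for the proof. Both parts apply to the matrix in (b). On that matrix, using fewer power iterations lowers the true objective by a power of $\min\{l,kp/l\}$.

\subsection{Sparse PCA via an Augmented Sketch}

By~\eqref{eq:pyth}, the range finder can only underestimate a variance. The lasso exploits this by moving weight to noisy variables that look clean in the sketch. Algorithm~\ref{alg} removes the bias by appending a Gaussian sketch of $\E$. The idea of deflating first and then estimating the residual at random is borrowed from trace estimation, where it underlies Hutch++~\cite{hutch}. The products $\Q^\top\X$ and $\mbf S\X$ can be formed in the same pass over the data.

\begin{algorithm}[h]
\caption{Randomized SPCA with an augmented sketch.}\label{alg}
\begin{algorithmic}[1]
\Require $\X$, $k$, $l$, $q$, $\psi$
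\State Compute $\Q$ with the range finder.
\State Independently, draw $\mbf S\in\R^{l\times n}$ with independent $N(0,1/l)$ entries.
\State $\Xh\gets\begin{bmatrix}\Q^\top\X\\ \mbf S\X-(\mbf S\Q)(\Q^\top\X)\end{bmatrix}$ \Comment{At most $2l$ rows}
\State Apply an SPCA solver, such as variable projection~\cite{erichson}, to $f_{\Xh}$.
\Ensure $\A$, $\B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of the augmented sketch]\label{thm:aug}
Let $8k\le l\le p$ and $0\le q\le\infty$, and let $\X$ be arbitrary.
\begin{enumerate}
\item[(a)] With probability at least $1-Ce^{-cl}$, for every penalty, every minimizer of $f_{\Xh}$ satisfies $f_\X(\A,\B)\le C(1+kp/l^2)f_\X^*$.
\item[(b)] Let $0<\eps\le1/2$ and $l\ge C\eps^{-1}\sqrt{kp\log(1/\eps)}$. With probability at least $1-Ce^{-c\eps^2l}$,
\[
(1-\eps)\fn{\X-\X\B\A^\top}^2\le\fn{\Xh-\Xh\B\A^\top}^2\le(1+\eps)\fn{\X-\X\B\A^\top}^2
\]
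for all $\A$ and all $\B\in\mathcal B$. In particular, $\Xh$ is an $\eps$-value sketch.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:upper} for the proof. The failure probability in (b) is small, since $\eps^2l\ge\eps^2l^2/p$ is a large multiple of $k\log(1/\eps)$. On the event in (b), any stationary point within a factor $\Gamma$ of optimal for $\Xh$ is within a factor $\Gamma(1+\eps)/(1-\eps)$ of optimal for $\X$. This holds for all penalties at once, so one sketch serves a whole tuning path.

\subsection{Limits for Arbitrary Sketches}

\begin{theorem}[Optimality of the order $\sqrt{kp}$]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\eps\le1$ and $k\le l\le c\min\{p,\sqrt{kp/\eps}\}$. There are a matrix $\X$ and a lasso penalty such that $f_\X(\A,\B)>(1+\eps)f_\X^*$ whenever $\B$ has at most $kl$ nonzero entries. Consequently, every $\Xt\in\R^{l\times p}$ has approximation ratio greater than $1+\eps$, even if a different $\alpha>0$ is used on the sketch.
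\item[(b)] Let $0<\eps<1/32$ and $k\le l\le c\min\{p,\sqrt{kp}/\eps\}$. Then $\X=[\I_{2l}\ \ \mbf 0]\in\R^{2l\times p}$ has no $\eps$-value sketch with $l$ rows.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. By (b), the size in Theorem~\ref{thm:aug}(b) is optimal for value sketches in $k$, $p$ and $\eps$, up to the factor $\sqrt{\log(1/\eps)}$.

\section{Worst-Case Examples}\label{sec:ex}

The loss is unchanged when $\A$ and $\B$ are rotated together, so a lower bound must exclude sparse loadings in every rotation. We do this with a tight frame in which no orthonormal basis has a cheap representation.

\begin{lemma}\label{lem:frame}
There are absolute constants $C_0\in\mathbb N$ and $\delta\in(0,1)$ such that, for each $k$ and $N=C_0k$, some $\U\in\R^{N\times k}$ with $\U^\top\U=\I$ has the following property. If $\W\in\R^{N\times k}$ satisfies
\[
\dO{\U^\top\W}\le\sqrt k/16\qquad\text{and}\qquad\|\W\|_1\le3k\sqrt N,
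\]
then at least $\delta kN$ entries of $\W$ have magnitude at least $\delta/\sqrt N$. In particular, the first condition alone implies $\|\W\|_1\ge\delta^2k\sqrt N$.
\end{lemma}

See Appendix~\ref{app:frame} for the proof. In both examples $k\le l\le cp$, and we set
\[
K=32/\delta^2,\qquad \mu=\lfloor p/(2N)\rfloor,\qquad\text{so that}\quad p/4\le N\mu\le p/2.
\]
There are $N\mu$ \emph{ordinary} variables, arranged in $N$ groups of size $\mu$. The remaining variables fit into the other $p/2$ columns when $c$ is small, and unused columns are zero. The examples can be centered without changing $\X^\top\X$, by applying an isometry whose range is orthogonal to the constant vector.

\subsection{Hidden Noise Example}\label{sec:ex1}

Add $k$ \emph{special} variables and $2l+1$ \emph{decoy} variables. Let the columns of $\J$ and $\Y$, respectively, be their coordinate vectors. Put $\gamma=K/\sqrt p$, which is at most $1/32$ since $p\ge1/c$, and put $\nu=\sqrt{(1-\gamma^2)/\mu}$. Define $\V\in\R^{p\times k}$ as follows. Its special block is $\gamma\I$. Each ordinary row in group $i$ is $\nu$ times the $i$th row of $\U$. All other rows are zero. Set
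\[
\F=\frac{\J-\gamma\V}{\sqrt{1-\gamma^2}},\qquad L=\frac{\sqrt\theta}\gamma,\qquad \X=L\V\V^\top+\sqrt\theta\,\F\F^\top+\Y\Y^\top,\qquad \alpha=\frac{\gamma l}k.
\]
Here $\theta$ is given by~\eqref{eq:rho}, and $\theta=1/2$ if $q=\infty$. The matrix $[\V\ \F\ \Y]$ has orthonormal columns.

The special variables carry the signal $\V$ at a low $\ell_1$ price, but they also carry the noise $\F$. The decoys fill the sketch and hide this noise. Each power iteration favors the decoys further, so that a larger noise level $\theta$ goes undetected.

\subsection{Noise Cancellation Example}\label{sec:ex2}

This time, add $N$ groups of $r=\lceil4l/(\delta N)\rceil+1$ special variables, so that $Nr\le Cl$. Put $\nu=(K^2r+\mu)^{-1/2}$. In group $i$, each ordinary row of $\V$ is $\nu$ times the $i$th row of $\U$, and each special row is $K\nu$ times that row. All other rows are zero. Let $\mbf\Pi$ be the orthogonal projector onto the vectors that are supported on the special variables and sum to zero in every group. Then $\V^\top\V=\I$ and $\mbf\Pi\V=\mbf0$. Set
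\[
\tau=N(r-1),\qquad L=32\sqrt{\tau/\eps},\qquad \X=L\V\V^\top+\mbf\Pi,\qquad \alpha=\frac{\eps\tau K\nu}{2k\sqrt N}.
\]
Since $L\ge1$, this $\tau$ is the PCA error of $\X$. The special variables are again cheap, but their noise cancels only when a whole group is used. Near-optimal loadings are therefore too dense for an $l$-row sketch to enforce.

\section{Discussion}\label{sec:disc}

We have shown that: (i) the ratio of randomized SPCA has worst-case order $\rho_q$ for $Ck\le l\le cp$; (ii) a more accurate low-rank sketch can give worse sparse loadings; (iii) at fixed accuracy, order $\sqrt{kp}$ rows are necessary and sufficient. These are worst-case statements with unoptimized constants, and they do not contradict the experiments in~\cite{erichson}. They concern the loss due to sketching, and do not assert that a solver finds a global minimizer.

\paragraph{The Ridge Term}
A sufficiently large ridge parameter protects the original method. For $\Xt=\Q^\top\X$, \eqref{eq:pyth} gives
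\[
\big|f_\X-f_{\Xt}-\tfrac12\fn\E^2\big|=\big|\tfrac12\fn{\E\B}^2-\langle\E\A,\E\B\rangle\big|\le\|\E\|^2\big(k/2+\fn\B^2\big).
\]
On the event of Lemma~\ref{lem:res} below, this is at most $\eps f_\X$ once $l\ge Ck/\eps$ and $\beta\ge C\tau/(\eps l)$. Augmentation thus matters when the ridge parameter is small compared with the discarded spectrum.

\paragraph{Methodological Extensions}
If only minimizers are to be preserved, our bounds place the dependence on $\eps$ between $\eps^{-1/2}$ and $\eps^{-1}\sqrt{\log(1/\eps)}$, and we have not closed this gap. We have not treated the $\ell_0$ penalty or the Huber loss of~\cite{erichson}.

\appendix
\section{Proofs of the Theorems}\label{app}

\subsection{Technical Preliminaries}

\subsubsection{Standard Facts}
Let $\vg$ be a standard Gaussian vector and $\G$ a standard Gaussian $a\times b$ matrix.
\begin{itemize}
\item[(F1)] If $\phi$ is $\Lambda$-Lipschitz, each tail of $\phi(\vg)-\Ex\phi(\vg)$ at distance $t$ has probability at most $e^{-t^2/(2\Lambda^2)}$. For $a\ge b$, all singular values of $\G$ are within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$~\cite{ds}.
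\item[(F2)] For fixed $\D$, we have $\Ex\|\G\D\|\le\sqrt a\|\D\|+\fn\D$. For $a\ge b+2$, the inverse Wishart mean gives $\Ex\fn{\G^\dagger}^2=b/(a-b-1)$; see~\cite{hmt}.
\item[(F3)] For fixed $\D$ and $0<\eta\le1/2$, we have $|a^{-1}\fn{\G\D}^2-\fn\D^2|\le3\eta\fn\D^2$ with probability at least $1-2e^{-\eta^2a}$, by~\cite[Lemma 1]{lm}.
\item[(F4)] For any vectors $\mbf m_j$, we have $\Pr(|\langle\vg,\mbf m_j\rangle|\le\lambda\ \text{for all }j)\ge\prod_j\Pr(|\langle\vg,\mbf m_j\rangle|\le\lambda)$~\cite{sidak}.
\item[(F5)] For bounded $\mathcal T\subset\R^b$, with probability at least $1-e^{-t^2}$~\cite[Theorem 1.4]{lmpv},
\[
\sup_{\vy\in\mathcal T}\big|\|\G\vy\|-\sqrt a\|\vy\|\big|\le C\Big(\Ex\sup_{\vy\in\mathcal T}\langle\vg,\vy\rangle+t\sup_{\vy\in\mathcal T}\|\vy\|\Big).
\]
\end{itemize}
Also, $\dO\Z^2=\sum_i(\sigma_i(\Z)-1)^2$, and the vector of singular values is $1$-Lipschitz in the Frobenius norm~\cite{mirsky}. If $\V^\top\V=\A^\top\A=\I_k$, comparing $\V^\top\B\A^\top$ with $\V^\top$ therefore gives
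\begin{equation}\label{eq:mirsky}
\dO{\V^\top\B}\le\fn{\V^\top(\I-\B\A^\top)}.
\end{equation}

\subsubsection{Gaussian Maps and the $\ell_1$ Norm}
The next lemma is a version of the restricted eigenvalue bound of~\cite{rwy} without a factor $\log p$. Using (F4) to remove this factor follows an idea of Gluskin~\cite{gluskin89}.

\begin{lemma}\label{lem:rip}
Let $\|\M\|\le1$, $\fn\M^2\le s$ and $0<\eta\le1/2$. Let $\G$ be standard Gaussian with $s$ rows. With probability at least $1-e^{-\eta^2s}$, for all $\vu$,
\[
\big|s^{-1/2}\|\G\M\vu\|-\|\M\vu\|\big|\le C\eta\|\M\vu\|+C\sqrt{\log(1/\eta)/s}\,\|\vu\|_1.
\]
\end{lemma}

\begin{proof}
Let $\lambda^2=4\log(1/\eta)>2$ and $\mathcal P=\{\vz:\|\M^\top\vz\|_\infty\le\lambda\}$. A column $\mbf m_j$ with squared norm $x\in(0,1]$ satisfies
\[
\Pr(|\langle\vg,\mbf m_j\rangle|>\lambda)\le e^{-\lambda^2/(2x)}\le xe^{-\lambda^2/2}=x\eta^2.
\]
By (F4) and $1-y\ge e^{-2y}$ on $[0,1/2]$, we get $\Pr(\vg\in\mathcal P)\ge e^{-2\eta^2s}$. The lower tail in (F1), applied to the distance from $\mathcal P$, now gives $\Ex\dist(\vg;\mathcal P)\le2\eta\sqrt s$.

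Let $\mathcal T=\{\M\vu:\eta\|\M\vu\|+\lambda\|\vu\|_1/\sqrt s\le1\}$, which has radius at most $1/\eta$. Comparing $\vg$ with its nearest point in $\mathcal P$ gives
\[
\langle\vg,\M\vu\rangle\le\dist(\vg;\mathcal P)\|\M\vu\|+\lambda\|\vu\|_1.
\]
Hence $\Ex\sup_{\vy\in\mathcal T}\langle\vg,\vy\rangle\le3\sqrt s$. Apply (F5) with $t=\eta\sqrt s$, and use homogeneity in $\vu$.
\end{proof}

\subsubsection{The Residual of the Range Finder}
The bounds~\eqref{eq:E} below are of a standard type~\cite{hmt}. The estimate~\eqref{eq:Eu} is the source of the exponent in $\rho_q$.

\begin{lemma}\label{lem:res}
Let $8k\le l\le p$. With probability at least $1-Ce^{-cl}$,
\begin{equation}\label{eq:E}
\|\E\|^2\le C\tau/l,\qquad\fn\E^2\le C\tau,
\end{equation}
and, for all $\vu\in\R^p$,
\begin{equation}\label{eq:Eu}
\|\E\vu\|^2\le C\rho_q\Big(\frac\tau{kp}\|\vu\|_1^2+\|\Q^\top\X\vu\|^2\Big).
\end{equation}
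\end{lemma}

\begin{proof}
For $q=\infty$, we have $\|\E\|^2\le\tau/(l-k)$ and $\fn\E^2\le\tau$, which imply all the claims. Let $q$ be finite. If $\tau=0$, then $\E=\mbf0$ almost surely. Otherwise, scale $\X$ so that $\tau=l/8$.

Split the compact SVD as $\X=\X_1+\X_2$, with $\X_i=\U_i\D_i\V_i^\top$, where $\D_1$ holds the $h$ singular values greater than $1$. Either block may be empty. Both $h$ and $\fn{\D_2}^2$ are at most $k+\tau\le l/4$. The matrices $\G_i=\Om^\top\V_i$ are independent and standard Gaussian. By (F1) and (F2), with probability at least $1-Ce^{-cl}$,
\[
\sigma_{\min}(\G_1)\ge\sqrt l/4,\qquad\|\G_2\D_2^{m-1}\|\le2\sqrt l.
\]
If $\Q^\top\vy=\mbf0$ and $\vy_i=\U_i^\top\vy$, the definition of $\Q$ gives
\begin{equation}\label{eq:orth}
\G_1\D_1^{m-1}\vy_1+\G_2\D_2^{m-1}\vy_2=\mbf0,\qquad\text{hence}\qquad\|\vy_1\|\le\|\D_1\vy_1\|\le8\|\vy_2\|.
\end{equation}
Thus $(\I-\Q\Q^\top)\X_1$ has norm at most $8$ and rank at most $h$. It follows that $\|\E\|\le9$ and $\fn\E^2\le64h+l/4$, which proves~\eqref{eq:E}.

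Let $s=l-h\ge3l/4$. Choose $\mbf P\in\R^{s\times l}$, depending only on $\G_1$, with orthonormal rows and $\mbf P\G_1=\mbf0$. Then $\G=\mbf P\G_2$ is standard Gaussian. Put $\M=\D_2^m\V_2^\top$.

Given $\vu$, let $\vy=\E\vu$ and $\vz=\Q\Q^\top\X\vu$, so that $\vy_2=\D_2\V_2^\top\vu-\U_2^\top\vz$. Multiplying the identity in~\eqref{eq:orth} by $\mbf P$ gives
\[
\|\G\M\vu\|=\|\G\D_2^{m-1}\U_2^\top\vz\|\le2\sqrt l\,\|\vz\|.
\]
Apply Lemma~\ref{lem:rip} with a small constant $\eta$. Outside a further event of probability $e^{-cl}$, we obtain $\|\M\vu\|^2\le C(\|\vz\|^2+\|\vu\|_1^2/l)$ for all $\vu$.

The inequality $x\le\theta+\theta^{1-m}x^m$ holds for $x\ge0$. Applied to the squared singular values of $\X_2$, it gives $\|\X_2\vu\|^2\le\theta\|\vu\|^2+\theta^{1-m}\|\M\vu\|^2$. Since $\vy$ lies in the range of $\X$, \eqref{eq:orth} gives $\|\vy\|\le9\|\vy_2\|\le9(\|\X_2\vu\|+\|\vz\|)$. Therefore
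\[
\|\E\vu\|^2\le C(\theta+\theta^{1-m}/l)\|\vu\|_1^2+C\theta^{1-m}\|\vz\|^2.
\]
By~\eqref{eq:rho}, $\theta^{1-m}/l\le\theta=8\rho_q\tau/(kp)$ and $\theta^{1-m}\le\rho_q$. This proves~\eqref{eq:Eu}.
\end{proof}

\subsection{Proofs for Theorems~\ref{thm:range}(a) and~\ref{thm:aug}}\label{app:upper}

Both proofs take place on the event of Lemma~\ref{lem:res}.

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
By~\eqref{eq:pyth}, $f_{\Xt}\le f_\X$. A minimizer of $f_{\Xt}$ thus has $f_{\Xt}(\A,\B)\le f_\X^*$, and in particular $\fn{\Xt(\B-\A)}^2\le2f_\X^*$. The columns of $\B-\A$ have $\ell_1$ norm at most $2\sqrt p$. Summing~\eqref{eq:Eu} over them gives $\fn{\E(\B-\A)}^2\le C\rho_q(\tau+f_\X^*)$. By~\eqref{eq:split}, \eqref{eq:pyth}, \eqref{eq:E} and $\tau\le2f_\X^*$,
\[
f_\X(\A,\B)\le f_{\Xt}(\A,\B)+\tfrac12\fn\E^2+\tfrac12\fn{\E(\B-\A)}^2\le C\rho_qf_\X^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
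We may assume $\tau>0$. Condition on $\Q$, and let
\[
\mbf\Delta=\Xh^\top\Xh-\X^\top\X=\E^\top(\mbf S^\top\mbf S-\I)\E.
\]
By~\eqref{eq:E}, Lemma~\ref{lem:rip} applies to $\M=\E/\sqrt{C\tau/l}$ with $s=l$. For nonnegative numbers, $|x-y|\le C\eta y+z$ implies $|x^2-y^2|\le C(\eta y^2+z^2/\eta)$. Together with (F3), this shows that with probability at least $1-3e^{-\eta^2l}$,
\[
|\Tr\mbf\Delta|\le C\eta\tau,\qquad|\vu^\top\mbf\Delta\vu|\le C\eta\|\E\vu\|^2+C\,\frac{\tau\log(1/\eta)}{\eta l^2}\|\vu\|_1^2\quad\text{for all }\vu.
\]
Let $\B\in\mathcal B$ and $\Z=\I-\B\A^\top$. By~\eqref{eq:split},
\[
\fn{\Xh\Z}^2-\fn{\X\Z}^2=\Tr\mbf\Delta-\sum_j\va_j^\top\mbf\Delta\va_j+\sum_j(\vb_j-\va_j)^\top\mbf\Delta(\vb_j-\va_j).
\]
All $2k$ vectors here have $\ell_1$ norm at most $2\sqrt p$. Moreover $\fn{\E\A}^2\le C\tau$, and both $\tau$ and $\fn{\E(\B-\A)}^2$ are at most $\fn{\X\Z}^2$. Hence
\[
\big|\fn{\Xh\Z}^2-\fn{\X\Z}^2\big|\le C\eta\fn{\X\Z}^2+C\,\frac{kp\log(1/\eta)}{\eta l^2}\,\tau.
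\]
Taking $\eta=c\eps$ proves (b). For (a), a small constant $\eta$ gives $|f_{\Xh}-f_\X|\le f_\X/2+\xi$ whenever $\B\in\mathcal B$, where $\xi=Ckp\tau/l^2$. The minimizers of both objectives have $\B\in\mathcal B$. Thus a minimizer of $f_{\Xh}$ satisfies $f_\X(\A,\B)\le3f_\X^*+4\xi$, and (a) follows.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:frame}}\label{app:frame}

We combine a small-ball estimate with a counting argument, in the manner of Gluskin's work on random polytopes~\cite{gluskin81}.

\begin{proof}
\emph{Step 1.} We claim that there is an absolute constant $k_0\ge14$ with the following property. If $k\ge k_0$ and $\Z\in\R^{k\times k}$ has independent centered Gaussian rows with any common covariance, then
\begin{equation}\label{eq:small}
\Pr\big(\dO\Z\le\sqrt k/8\big)\le e^{-k^2/128}.
\end{equation}
After a rotation on the right, we may take $\Z=\mbf H\D$, where $\mbf H$ has independent $N(0,1/k)$ entries and $\D$ is diagonal and nonnegative. Let $\mbf\Theta$ be $\mbf H$ with its columns normalized. For unit vectors $\vy,\vz$ and $t\ge0$, we have $\|\vy-\vz\|\le|1-t|+\|t\vy-\vz\|\le2\|t\vy-\vz\|$. Applying this to each column gives
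\[
2\dO\Z\ge\dO{\mbf\Theta}\ge\phi(\mbf H):=\dO{\mbf H}-\fn{\mbf H-\mbf\Theta}.
\]
The last term is the distance from $\mbf H$ to the matrices with unit columns, so $\phi$ is $2$-Lipschitz. Also,
\[
\Ex\fn{\mbf H-\mbf\Theta}^2\le\sum_j\Ex(\|\mbf h_j\|^2-1)^2=2.
\]
By the quarter-circle law~\cite{mp}, $\dO{\mbf H}^2/k$ converges in probability to
\[
\frac1\pi\int_0^2(x-1)^2\sqrt{4-x^2}\,dx=2-\frac{16}{3\pi}>\frac14.
\]
Thus $\Ex\phi(\mbf H)\ge\sqrt k/2$ for large $k$. Now (F1), with $\Lambda=2/\sqrt k$ and $t=\sqrt k/4$, gives~\eqref{eq:small}.

\emph{Step 2.} Let $C_0=192^2$ and $\omega=1/(64\sqrt N)$. Let $\mathcal N$ consist of the matrices in $\omega\mathbb Z^{N\times k}$ with fewer than $\delta kN$ nonzero entries and $\ell_1$ norm at most $3k\sqrt N=192kN\omega$. Counting supports, signs and magnitudes gives
\[
|\mathcal N|\le\sum_{i\le\delta kN}\binom{kN}i2^i\binom{192kN}i\le(384e^2/\delta^2)^{\delta kN}\le e^{k^2/256}
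\]
for a small absolute constant $\delta$. We also require $\delta\le1/64$ and $\delta C_0k_0^2\le1$.

Suppose that $k\ge k_0$, and draw $\G\in\R^{N\times k}$ with independent $N(0,1/N)$ entries. By (F1), its singular values are within $1/64$ of $1$ with probability at least $1/2$. By~\eqref{eq:small}, with probability at least $1-e^{-k^2/256}>1/2$,
\[
\dO{\G^\top\W'}>\sqrt k/8\qquad\text{for all }\W'\in\mathcal N.
\]
Fix $\G$ with both properties, and define $\U$ by the polar decomposition $\G=\U\mbf P$. Then $\|\mbf P-\I\|\le1/64$.

Suppose that $\W$ violates the lemma. Round its entries toward zero to multiples of $\omega$. Since $\delta/\sqrt N\le\omega$, the result $\W'$ lies in $\mathcal N$, and $\fn{\W-\W'}\le\sqrt k/64$. Then
\[
\dO{\G^\top\W'}\le\frac{65}{64}\Big(\frac1{16}+\frac1{64}\Big)\sqrt k+\frac{\sqrt k}{64}<\frac{\sqrt k}8,
\]
which is a contradiction.

For $k<k_0$, take any $\U$ with orthonormal columns. The hypothesis gives $\fn\W\ge15\sqrt k/16$, so some entry has magnitude at least $15/(16\sqrt N)$. One entry suffices, because $\delta kN\le1$.
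\end{proof}

\subsection{Proof for Theorem~\ref{thm:range}(b)}\label{app:range}

\begin{proof}
Use the example of Section~\ref{sec:ex1}. Its rank is $2k+2l+1\le5l$. The matrix $\X(\I-\V\V^\top)$ has spectral norm $1$ and squared Frobenius norm at most $4l$. Also, $kL^2=\theta kp/K^2\ge c\rho_ql$. Therefore
\begin{equation}\label{eq:scale}
kL^2\le\fn\X^2\le CkL^2,\qquad f_\X^*\le f_\X(\V,\V)\le2l+\alpha k\sqrt p=(2+K)l\le C\fn\X^2/\rho_q.
\end{equation}

\emph{Step 1: the sketch selects loadings of small $\ell_1$ norm.}
For finite $q$, we have $\Xt\vu=\mbf0$ exactly when $\Om^\top\X^m\vu=\mbf0$. Define
\[
\T=\theta^{m/2}(\Om^\top\Y)^\dagger\,\Om^\top\F.
\]
Since $\X^m\F=\theta^{m/2}\F$ and $\X^m\Y=\Y$, we have $\Xt(\F-\Y\T)=\mbf0$ almost surely. The Gaussian matrices $\Om^\top\Y$ and $\Om^\top\F$ are independent, so (F2) gives $\Ex\fn\T^2=k\theta^m$. We work on the event $\fn\T^2\le10k\theta^m$, which has probability at least $0.9$. For $q=\infty$, the retained singular values are at least $1>\sqrt\theta$, so $\Xt\F=\mbf0$, and we take $\T=\mbf0$.

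Let $\kappa=\sqrt{1-\gamma^2}/\gamma$, so that $\J/\gamma=\V+\kappa\F$. We claim that some $\B_0$ satisfies
\begin{equation}\label{eq:cheap}
\tfrac12\fn{\Xt(\B_0-\V)}^2+\alpha\|\B_0\|_1\le7l.
\end{equation}
If $\theta^m=l/(kp)$ or $q=\infty$, take $\B_0=\J/\gamma$. Its penalty is $l$, and the first term equals $\tfrac12\kappa^2\fn{\Xt\Y\T}^2\le\tfrac12p\fn\T^2\le5l$.

If $\theta^m=1/l$, take $\B_0=\J/\gamma-\kappa\Y\T$. The first term now vanishes. Since $\|\T\|_1\le\sqrt{3lk}\,\fn\T\le\sqrt{30}\,k$, the penalty is at most $(1+\sqrt{30})l$. This proves~\eqref{eq:cheap}.

By~\eqref{eq:split}, every minimizer of $f_{\Xt}$ has $\alpha\|\B\|_1\le f_{\Xt}(\V,\B_0)\le9l$.

Now let $k=1$, and let $(\A,\B)$ be any stationary point. Compare $\B$ with $\B_1=\B_0\V^\top\A$. Since $|\V^\top\A|\le1$, we have $\|\B_1\|_1\le\|\B_0\|_1$. Writing $\B_1-\A=(\B_0-\V)\V^\top\A-(\I-\V\V^\top)\A$ gives $\|\Xt(\B_1-\A)\|\le\|\Xt(\B_0-\V)\|+1$. As $\B$ minimizes $f_{\Xt}(\A,\cdot)$, \eqref{eq:split} and~\eqref{eq:cheap} give $\alpha\|\B\|_1\le14l+1$. In both situations,
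\begin{equation}\label{eq:l1}
\|\B\|_1\le15k/\gamma.
\end{equation}

\emph{Step 2: all such loadings reconstruct $\X$ poorly.}
Let $\B$ satisfy~\eqref{eq:l1}, let $\A$ be arbitrary, and put $\Z=\I-\B\A^\top$. Let the $i$th row of $\W$ be $\nu$ times the sum of the ordinary rows of $\B$ in group $i$. Then $\V^\top\B=\gamma\J^\top\B+\U^\top\W$, and
\[
\|\W\|_1\le\frac{15k}K\sqrt{p/\mu}\le\frac{30k\sqrt N}K<\delta^2k\sqrt N.
\]
Lemma~\ref{lem:frame} and~\eqref{eq:mirsky} give
\[
\sqrt k/16<\dO{\U^\top\W}\le\fn{\V^\top\Z}+\gamma\fn{\J^\top\B}.
\]
Since $\J=\gamma\V+\sqrt{1-\gamma^2}\,\F$, we also have
\[
\fn{\J^\top\B}=\fn{\J^\top(\I-\Z)}\le\sqrt k+\fn{\V^\top\Z}+\fn{\F^\top\Z}.
\]
Using $\gamma\le1/32$ and $\sqrt\theta=L\gamma$, we conclude that
\[
\sqrt k/32\le2\fn{\V^\top\Z}+\gamma\fn{\F^\top\Z}\le\sqrt5\,\fn{\X\Z}/L.
\]
Thus $v_\X(\B)\ge ckL^2$, and~\eqref{eq:scale} completes the proof.
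\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Use the example of Section~\ref{sec:ex2}. Let $\B_0$ vanish outside the special variables, and let each of its special rows in group $i$ be the $i$th row of $\U$ divided by $K\nu r$. Then $\V^\top\B_0=\I$, $\mbf\Pi\B_0=\mbf0$ and $K\nu\|\B_0\|_1=\|\U\|_1\le k\sqrt N$. Hence
\[
f_\X^*\le f_\X(\V,\B_0)\le(1+\eps)\tau/2.
\]
Suppose that $\B$ has at most $kl$ nonzero entries and that $f_\X(\A,\B)\le(1+\eps)f_\X^*$. Then $f_\X(\A,\B)\le(1+3\eps)\tau/2$, and~\eqref{eq:split} gives
\[
K\nu\|\B\|_1\le3k\sqrt N,\qquad\fn{\mbf\Pi(\B-\A)}^2\le3\eps\tau.
\]
Furthermore, $\fn{\V^\top(\I-\B\A^\top)}$ and $\fn{\V^\top(\I-\A\A^\top)}$ are both at most $2\sqrt\tau/L=\sqrt\eps/16$. Since $\fn{\mbf\Pi\A}\le\fn{(\I-\V\V^\top)\A}=\fn{\V^\top(\I-\A\A^\top)}$ and $\tau\ge1$, we obtain
\begin{equation}\label{eq:noise}
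\fn{\mbf\Pi\B}^2\le4\eps\tau\le C\eps l.
\end{equation}

Let $W_{ij}$ be the sum of the entries of $\vb_j$ in group $i$, with weight $K\nu$ on special entries and $\nu$ on ordinary entries. Then $\V^\top\B=\U^\top\W$ and $\|\W\|_1\le3k\sqrt N$. By~\eqref{eq:mirsky} and Lemma~\ref{lem:frame}, at least $\delta kN$ pairs $(i,j)$ have $|W_{ij}|\ge\delta/\sqrt N$.

Call $(i,j)$ \emph{thin} if at most $r/2$ special entries of $\vb_j$ in group $i$ are nonzero. At most $2kl/r\le\delta kN/2$ pairs are not thin. Therefore the sum of $|W_{ij}|$ over thin pairs is at least $\delta^2k\sqrt N/2$. The ordinary entries contribute at most $\nu\|\B\|_1\le\delta^2k\sqrt N/4$ to this sum. If $\B'$ retains only the special entries in thin pairs, it follows that $K\nu\|\B'\|_1\ge\delta^2k\sqrt N/4$.

A vector $\vy\in\R^r$ with at most $r/2$ nonzero entries satisfies $\|\vy\|^2-(\sum_iy_i)^2/r\ge\|\vy\|^2/2$. Consequently,
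\[
\fn{\mbf\Pi\B}^2\ge\tfrac12\fn{\B'}^2\ge\frac{\|\B'\|_1^2}{2kl}\ge c\,\frac{kN}{\nu^2l}\ge c\,\frac{kp}l.
\]
Together with~\eqref{eq:noise}, this forces $l^2\ge ckp/\eps$. That is impossible when the constant in the hypothesis is small enough.

Finally, take any $\Xt\in\R^{l\times p}$, any lasso penalty, and a minimizer of $f_{\Xt}$. Replace each $\vb_j$ by $\vu^+-\vu^-$, where $(\vu^+,\vu^-)$ is a basic optimal solution of the linear program
\[
\min_{\vu^\pm\ge\mbf0}\ \mbf1^\top(\vu^++\vu^-)\quad\text{subject to}\quad\Xt(\vu^+-\vu^-)=\Xt\vb_j.
\]
The result is again a minimizer, and has at most $l$ nonzero entries per column. The first claim applies to it.
\end{proof}

\begin{proof}[Proof of (b)]
We show that a value sketch is a restricted isometry, and then use the classical trace argument for such matrices~\cite[Chapter 6]{fr}. The nuclear norm in~\eqref{eq:v} is linear along rays. Hence, for every data matrix,
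\begin{equation}\label{eq:second}
v_\X(\B)-2v_\X(\B/2)+v_\X(\mbf0)=\tfrac14\fn{\X\B}^2.
\end{equation}
Suppose that $\Xt$ is an $\eps$-value sketch with $l$ rows. Put $d=2l$ and $t=\min\{d,\lfloor kp/d\rfloor\}\ge2$. Let $\mbf\Delta$ be the leading $d\times d$ block of $\Xt^\top\Xt-\X^\top\X$. It has the eigenvalue $-1$ with multiplicity at least $l$, so $\fn{\mbf\Delta}^2\ge d/2$.

Let $\vb$ be supported on at most $t$ of the first $d$ coordinates, with $\|\vb\|^2=d/k$. Then $\B=[\vb\ \cdots\ \vb]$ lies in $\mathcal B$, and~\eqref{eq:v} gives $v_\X(s\B)\le d$ for $0\le s\le1$. Subtract~\eqref{eq:second} for $\X$ from the same identity for $\Xt$. The offset cancels, and we get
\[
k\,\big|\|\Xt\vb\|^2-\|\vb\|^2\big|\le16\eps d.
\]
Thus each $t\times t$ principal submatrix of $\mbf\Delta$ has spectral norm at most $16\eps$. Averaging their squared Frobenius norms gives
\[
256\,\eps^2t\ge\frac{t(t-1)}{d(d-1)}\fn{\mbf\Delta}^2\ge\frac{t^2}{4d}.
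\]
So $t\le1024\eps^2d<d$. This means that $t=\lfloor kp/d\rfloor\ge kp/(2d)$, and hence $d^2\ge kp/(2048\eps^2)$. This contradicts the bound on $l$.
\end{proof}

\end{document}
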